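# Sharper Instance-Dependent Regret for Contextual Bandits with Regression Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

The known disagreement-based and moment-based guarantees for contextual bandits with regression oracles carry a polynomial factor in the number of actions $K$. We give one algorithm that keeps the worst-case rate $\tilde O(\sqrt{KT\log|\mathcal F|})$ and sharpens both kinds of guarantee. With margin $\gamma$ and value function disagreement coefficient $\theta$, its regret is $\tilde O(\theta\log|\mathcal F|/\gamma)$, where the best previous oracle-efficient bound was $\tilde O(K\theta\log|\mathcal F|/\gamma)$. If $\mathcal F$ is convex, or if regression over $\mathcal F-\mathcal F$ is available, its regret is also at most $\tilde O(\log|\mathcal F|)$ times the cost of the best exploration design for the true instance. This holds at every horizon and for every unknown context distribution. We prove an instance-wise lower bound in terms of the same cost. As an application, we remove $K$ from the moment-based bound for sparse linear bandits.

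## 1 Introduction

In a contextual bandit problem, a learner sees a context, chooses one of $K$ actions, and observes the reward of that action alone. When the mean reward lies in a known class $\mathcal F$, one would like to learn using only least-squares regression over $\mathcal F$. Foster, Agarwal, Dudík, Luo and Schapire (2018) proposed RegCB for this purpose. For product classes they proved a $T^{3/4}$ regret bound in terms of a disagreement coefficient. Their main guarantee for general classes (their Theorem 3) is $\tilde O(\sqrt{TL_{2,0}\log|\mathcal F|})$, where the moment coefficient $L_{2,0}$ is at least $K$ when optimal actions are unique.

Later work has taken two directions. The first concerns the worst case. Regret $\tilde O(\sqrt{KT\log|\mathcal F|})$ is attainable with an online oracle (Foster and Rakhlin, 2020) or an offline one (Simchi-Levi and Xu, 2020; Xu and Zeevi, 2020). Qin and Zhang (2026) replace $K$ by a complexity measured within each context. The second direction concerns favorable instances. Here the state of the art is AdaCB (Foster, Rakhlin, Simchi-Levi and Xu, 2020), whose expected regret under margin $\gamma$ is

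$$\tilde O\Big(\min\Big\{\sqrt{KT\log|\mathcal F|},\ \frac{K\theta\log|\mathcal F|}{\gamma}\Big\}\Big).$$

This bound grows linearly in $K$ even when $\theta$ is constant. Moreover, AdaCB, like the elimination variant of RegCB, never plays an action known to be suboptimal, however informative it is.

Informative actions are central to the theory of Graves and Lai (1997). Algorithms that exploit them are known for linear models (Lattimore and Szepesvári, 2017; Hao et al., 2020; Wagenmaker et al., 2021). Wagenmaker and Foster (2023) attain the exact asymptotic constant for general models, but they need a positive gap between decisions and do not reduce to a regression oracle. Li et al. (2022) use experimental design with a classification oracle to identify a good policy, without controlling regret.

In Section 3 we describe two exploration rules and combine them. The first randomizes among the plausible actions with the widest confidence intervals. The second solves a design problem across contexts and may choose any action.

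In Section 4 we show that the combination removes the factor $K$ from the AdaCB bound, recovers the $L_{2,0}$ bound, and competes with the best design for the true instance. We also give a lower bound, and an example where the regret falls from $\Omega(\sqrt T)$ to $O(\log^3T)$. All proofs are in the appendix.

## 2 Preliminaries

In each of $T\ge2$ rounds, a pair $(x_t,r_t)$ is drawn independently from a fixed distribution with context marginal $D$. The learner sees $x_t\in\mathcal X$, chooses $a_t\in\mathcal A=\{1,\dots,K\}$, where $K\ge2$, and observes $r_t(a_t)$. It knows $T$ and a class $\mathcal F$ of functions $\mathcal X\times\mathcal A\to[0,1]$.

**Assumption 1 (Realizability).** There is $f^\star\in\mathcal F$ such that, given $x$, each $r(a)-f^\star(x,a)$ is centered and 1-sub-Gaussian.

The noise condition is automatic for rewards in $[0,1]$. Let $\Delta_f(x,a)=\max_{a'}f(x,a')-f(x,a)$, and let $\Delta_f(x,p)$ be its mean under a randomized policy $p$. We omit the subscript when $f=f^\star$. The regret is

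$$\mathrm{Reg}_T=\sum_{t=1}^T\Delta(x_t,a_t).$$

Regret measured with realized rewards has the same expectation. For bounded rewards, the two differ by $O(\sqrt{T\log(1/\delta)})$ with probability $1-\delta$.

Fix an optimal policy $\pi^\star$. Let $\mathrm{gap}(x)=\min_{a\ne\pi^\star(x)}\Delta(x,a)$ and $P_\eta=\Pr_D[\mathrm{gap}(x)<\eta]$. The instance has *margin* $\gamma\in(0,1]$ if $P_\gamma=0$.

Write $\mathcal H=\mathcal F-\mathcal F$. For a measure $\mu$ on $\mathcal X\times\mathcal A$, let $\|h\|_\mu^2=\int h^2d\mu$, and write $\|h\|_p$ when $\mu=D\times p$. Let $N$ be the size of a subset of $\mathcal F$ that covers it in supremum norm at scale $1/T$. For a finite class one may take $N=|\mathcal F|$. Given $\delta\in(0,1)$, set

$$\beta=\lceil c_0\log(NT/\delta)\rceil,$$

where $c_0$ is a sufficiently large absolute constant. The notation $O$ hides absolute constants, and $\tilde O$ also hides powers of $\log T$, $\log K$ and $\log(1/\delta)$. We take $\mathcal X$ to be a standard Borel space with a fixed measurable order, and assume that all suprema and oracle outputs are measurable.

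**Regression Oracle.** The oracle takes examples $(w,x,a,y)$ with $w\ge0$ and $y\in[-1,2]$, the range used by RegCB. It deterministically returns a minimizer of $\sum w(f(x,a)-y)^2$ over $\mathcal F$. A *difference oracle* does the same over $\mathcal H$, with real targets. We need a difference oracle only for the design guarantee, and only when $\mathcal F$ is not convex.

## 3 Algorithms

Both rules report a *charge* $v_t\ge0$ in each round. Total charge will bound regret, which makes the rules easy to combine.

**Sampling the widest actions.** Let $G=\lceil1+\log_2K\rceil\lceil1+\log_2T\rceil$. Epochs start at times $\tau_1=1$ and $\tau_{m+1}=\tau_m+1+\lfloor\tau_m/(8G)\rfloor$, so there are $O(G\log T)$ of them. Let $\hat f_m$ be the least-squares fit to the rounds before $\tau_m$, and define

$$Q_m(f)=\frac1\beta\sum_{s<\tau_m}(f-\hat f_m)^2(x_s,a_s),\qquad \rho_m(x,a)=\sup_{f\in\mathcal F}\frac{|f-\hat f_m|(x,a)}{1+Q_m(f)}.$$

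We use radii $b_m(x,a)$ satisfying

$$2\rho_m\le b_m\le4\rho_m+1/T.\tag{1}$$

> **Algorithm 1 (Widest).** In round $t$ of epoch $m$, at context $x=x_t$:
>
> 1. For each $a$, let $[\mathrm{Low}_t(x,a),\mathrm{High}_t(x,a)]$ be the intersection of $[0,1]$ with the intervals $\hat f_k(x,a)\pm b_k(x,a)$ for $k\le m$. Let $W_t(x,a)$ be its length.
> 2. Let $A_t(x)=\{a:\mathrm{High}_t(x,a)\ge\max_{a'}\mathrm{Low}_t(x,a')\}$ and $w_t(x)=\max_{a\in A_t(x)}W_t(x,a)$.
> 3. Let $j_t(x)=\lfloor\log_2(1/w_t(x))\rfloor$ and $B_t(x)=\{a\in A_t(x):W_t(x,a)>2^{-j_t(x)-1}\}$. If $w_t(x)=0$, let $B_t(x)=A_t(x)$.
> 4. Draw $a_t$ from $p_t(\cdot|x)=\frac12\mathrm{Unif}(A_t(x))+\frac12\mathrm{Unif}(B_t(x))$.
> 5. Charge $v_t=2w_t(x)\mathbf 1\{|A_t(x)|>1\}$.

If an intersection is empty, the algorithm plays uniformly and charges zero.

The set $A_t$ comes from RegCB, and grouping by width goes back to Auer (2002). Evaluating past estimates at the current context follows Xu and Zeevi (2020). The ratio $\rho_m$ is a variant of the star-hull bounds of Foster et al. (2020) and the sensitivities of Kong et al. (2021).

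**Exploring by design.** The effect of an error $u$ on the decision at $x$ is measured by

$$\Psi_f(u;x)=\max_{a,a'}\big\{u(x,a)-u(x,a')-\Delta_f(x,a)-\Delta_f(x,a')\big\}.$$

Again we omit the subscript when $f=f^\star$. This function is nonnegative and convex in $u$, and it vanishes at $u=0$. Hence

$$\Psi_f(\lambda u;x)\le\lambda\Psi_f(u;x)\qquad\text{for }\lambda\in[0,1].\tag{2}$$

Let $\Lambda=512$. Given an empirical context distribution $\hat D$, a predictor $g\in\mathcal F$ and a number $n\ge1$, the procedure $\mathrm{Plan}(\hat D,g,n)$ forms two candidate pairs $(p,v)$ and returns the one with smaller $v$.

*The first candidate* is inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020):

$$p(a|x)=\frac1{\nu(x)+\kappa\Delta_g(x,a)},\qquad \kappa=\frac{4\sqrt{Kn}}\Lambda,\qquad v=\min\big\{\Lambda\sqrt{K/n},\,1+\Lambda\big\},$$

where $\nu(x)\in[1,K]$ normalizes $p$.

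*The second candidate* is a policy $p$ on the support of $\hat D$ and a number $v$ with $J(p)\le v\le\inf J+1/n$, where

$$J(p)=\mathbb E_{x\sim\hat D}\Big[\Delta_g(x,p)+\sup_{h\in\mathcal H}\Psi_g\Big(\frac{\Lambda h}{1+n\|h\|^2_{\hat D\times p}};x\Big)\Big].\tag{3}$$

Contexts are processed in the fixed order on $\mathcal X$, so the output depends only on $(\hat D,g,n)$.

> **Algorithm 2 (Design).** Epoch $m=0,1,\dots$ has $T_m=2^m\beta$ rounds. In epoch 0, play arbitrarily and charge zero. Fix any $g_1,g_2\in\mathcal F$. In round $t$ of epoch $m\ge1$:
>
> 1. Let $\hat D_t$ be the empirical distribution of the contexts seen in epochs $m-1$ and $m$, including $x_t$.
> 2. Compute $(p_t,v_t)=\mathrm{Plan}(\hat D_t,g_m,2^m)$.
> 3. Draw $a_t\sim p_t(\cdot|x_t)$ and charge $v_t$.
>
> When epoch $m\ge1$ ends, let $g_{m+2}$ be the least-squares fit to its rounds.

Planning with estimated gaps follows the linear bandit algorithm of Wagenmaker et al. (2021). The additional difficulty here is that a design must extend to unseen contexts. We handle this by treating $x_t$ symmetrically with the earlier contexts and analyzing each epoch in reverse time, a device used for supervised learning by Aden-Ali et al. (2023).

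**Combining the rules.** We use regret balancing (Abbasi-Yadkori et al., 2020).

> **Algorithm 3.** Keep one copy each of Algorithms 1 and 2, with separate data and clocks. Before each context arrives, assign the round to the copy with the smaller total charge.

### 3.1 Efficient Computation

**Theorem 1.**

(a) For any class $\mathcal F$, a radius satisfying (1) can be computed with $O(\log T)$ calls to the regression oracle. Algorithm 1 therefore makes $\tilde O(K)$ calls per round.

(b) The second candidate of Plan can be computed with $\mathrm{poly}(K,T)$ arithmetic operations and calls to a difference oracle. If $\mathcal F$ is convex and closed under pointwise convergence, the regression oracle for $\mathcal F$ suffices.

## 4 Regret Guarantees

Our guarantee involves three quantities, none of which the algorithm needs to know. The first two are from earlier work.

**Definition 1 (Value function disagreement coefficient; Foster et al., 2020).** Let $\theta(y_0)$ be the larger of 1 and

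$$\sup_p\ \sup_{y>y_0,\ \varepsilon>\sqrt{\beta/T}}\ \frac{y^2}{\varepsilon^2}\Pr_{D\times p}\big[\exists f\in\mathcal F:\ |f-f^\star|(x,a)>y,\ \|f-f^\star\|_p\le\varepsilon\big].$$

**Definition 2 (Implicit exploration coefficient; Foster et al., 2018).** Let $L_{2,0}$ be the smallest $L\ge1$ such that, for all $f\in\mathcal F$,

$$\|f-f^\star\|_\infty^2\le\frac LK\,\mathbb E_{x\sim D}\sum_{a:\,\Delta(x,a)=0}(f-f^\star)^2(x,a).$$

**Definition 3 (Design cost).** Let $\mathcal U=\{\lambda h:h\in\mathcal H,\ 0\le\lambda\le4\Lambda\}$. For $n>0$, define

$$\mathsf c(n)=n\cdot\inf_p\ \mathbb E_{x\sim D}\Big[\Delta(x,p)+\sup_{u\in\mathcal U:\ \|u\|_p^2\le1/n}\Psi(u;x)\Big].$$

Let $\mathsf C_T=\sup_{4\le n\le T}\mathsf c(n)$, with $\mathsf C_T=0$ if $T<4$.

Thus $\mathsf c(n)$ adds the regret of playing $p$ for $n$ rounds to the cost of the errors that those rounds cannot detect. The infimum is taken with full knowledge of $f^\star$ and $D$.

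**Theorem 2 (Main theorem).** With probability at least $1-\delta$, Algorithm 3 satisfies all three of the following bounds:

$$\mathrm{Reg}_T=O\big(\sqrt{KT\beta}\big),\tag{A}$$

$$\mathrm{Reg}_T=O\Big(\inf_{0<\eta\le1}\Big\{T\eta P_\eta+\min\big\{\theta(2^{-10}\eta)\log K\log T,\ L_{2,0}\big\}\,\frac{\beta\log T}\eta\Big\}\Big),\tag{B}$$

$$\mathrm{Reg}_T=O\big((1+\mathsf C_{T/\beta})\,\beta\log T\big).\tag{C}$$

Bounds (A) and (B) remain true if Plan uses only its first candidate. They therefore require only the regression oracle for $\mathcal F$, without convexity.

Bound (A) is the known worst-case rate. We discuss (B) and (C) in turn.

### 4.1 Disagreement-based Analysis

Taking $\eta=\gamma$ in (B), or using $P_\eta\le1$ and optimizing $\eta$, gives the following.

**Corollary 1.** Let $\mathcal F$ be finite. With probability at least $1-\delta$, under margin $\gamma$,

$$\mathrm{Reg}_T=\tilde O\Big(\min\Big\{\sqrt{KT\log|\mathcal F|},\ \frac{\theta(2^{-10}\gamma)\log|\mathcal F|}\gamma\Big\}\Big).$$

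Without a margin, $\mathrm{Reg}_T=\tilde O\big(\sqrt{\theta(2^{-10}T^{-1/2})\,T\log|\mathcal F|}\big)$.

For an example, take one context, and for $i\in\{1,\dots,K\}$ let $f_i(a)$ equal $0$, $1$ or $\frac12$ according as $a<i$, $a=i$ or $a>i$. The margin is $\frac12$. The difference $f_i-f_j$ has magnitude at least $\frac12$ on the interval between $i$ and $j$, and vanishes elsewhere. So at radius $\varepsilon$ the disagreement region has mass at most $4\varepsilon^2$ on each side of the optimal action, and $\theta\le8$. Corollary 1 gives polylogarithmic regret. The eluder dimension (Russo and Van Roy, 2013) is of order $K$, and so is the AdaCB bound when $T\ge K$.

**Discussion.** Corollary 1 replaces the factor $K$ in the AdaCB bound by logarithmic factors. It evaluates $\theta$ at a smaller constant multiple of $\gamma$ than AdaCB, which uses $\gamma/2$. It does not conflict with the lower bound of Foster et al. (2020), which constrains the coefficient only above a prescribed radius that may greatly exceed $\sqrt{\beta/T}$.

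Action-independent $\sqrt T$ bounds in terms of worst-case disagreement coefficients also follow from the decision-estimation coefficient (Foster et al., 2021). That approach requires online estimation and a minimax computation over the model class.

### 4.2 Moment-based Analysis

Bound (B) recovers Theorem 3 of Foster et al. (2018) and its fast rate $\tilde O(L_{2,0}\log|\mathcal F|/\gamma)$. Bound (C) goes further. For a policy $q$, let

$$L(q)=\sup_{h\in\mathcal H\setminus\{0\}}\frac{\|h\|_\infty^2}{\|h\|_q^2},\qquad R(q)=\mathbb E_{x\sim D}\Delta(x,q).$$

When optimal actions are unique, $L(\pi^\star)$ is the analogue of $L_{2,0}/K$ in which all differences $f-f'$ are tested.

**Corollary 2.** Let $|\mathcal F|\ge2$. On the event of Theorem 2:

(a) If $P_\eta\le\eta^\alpha$ for all $\eta>0$, where $\alpha\in[0,1]$, then

$$\mathrm{Reg}_T=O\big((L(\pi^\star)\beta)^{\frac{1+\alpha}2}\,T^{\frac{1-\alpha}2}\log T\big).$$

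The case $\alpha=0$ holds for every instance.

(b) Under margin $\gamma$,

$$\mathrm{Reg}_T=O\Big(\inf_q\frac{L(q)\,(R(q)+\gamma)}{\gamma^2}\,\beta\log T\Big).$$

**Sparse bandits.** Suppose each predictor has the form $w^\top\phi(x,a)$, with $w\in\mathbb R^d$, $\|w\|_0\le s$, $\|w\|_\infty\le1$ and $\|\phi\|_\infty\le1$. Let $\sigma$ be the minimum of $\mathbb E(w^\top\phi(x,\pi^\star(x)))^2$ over $2s$-sparse unit vectors. Cauchy–Schwarz gives $L(\pi^\star)\le2s/\sigma$, and $\beta=\tilde O(s\log d)$. With a difference oracle we obtain

$$\mathrm{Reg}_T=\tilde O\big(s\sqrt{T\log d/\sigma}\big).$$

The corresponding bound of Foster et al. (2018) is larger by $\sqrt K$.

**Discussion.** The factor $K$ cannot be removed under Definition 2 alone. For the $K$-armed class $f_i(a)=\frac12+\varepsilon\mathbf 1\{a=i\}$ we have $L_{2,0}/K=1$, yet the worst-case regret is $\Omega(\sqrt{KT})$ for $T\ge K$ and suitable $\varepsilon$ (Auer et al., 2002). Part (b) competes with the best exploration policy $q$, and needs no tuned warm start.

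### 4.3 Lower Bounds

The next result concerns unit-variance Gaussian noise and the family

$$\mathcal M=\{f^\star+2u:u\in\mathcal U\}$$

of mean reward functions. This family may extend beyond $\mathcal F$ and the range $[0,1]$. For a linear class it enlarges the norm bound by a constant factor. For a sparse class it also triples the sparsity.

Suppose that before round $t$ a learner commits to a policy $p_t$ and a function $\Gamma_t\ge0$ on contexts. Call the learner *honest* if

$$\Pr_f[\Delta_f(x,p_t)\le\Gamma_t(x)]\ge7/8\qquad\text{for all }f\in\mathcal M,\ t\le T,\ x\in\mathcal X.$$

This is a pointwise form of the policy certificates of Dann et al. (2019). Any method whose confidence intervals are valid on $\mathcal M$ supplies such a $\Gamma_t$.

**Theorem 3.** The following hold for every $\mathcal F$, $D$ and $f^\star$, even for learners designed with knowledge of $D$ and $\mathcal M$.

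(a) Every honest learner satisfies $\mathbb E_{f^\star}\big[\mathrm{Reg}_T+\sum_t\Gamma_t(x_t)\big]\ge\mathsf C_T/64$.

(b) Suppose $f^\star$ has margin $\gamma$ and $D$ is supported on contexts of mass at least $\nu>0$. Every learner whose expected regret is below $\nu\gamma T/4$ throughout $\mathcal M$ satisfies $\mathbb E_{f^\star}\mathrm{Reg}_T\ge\mathsf c(16T)/16$.

So on every instance, up to $O(\beta\log T)$ multiplicatively and additively, the regret of Algorithm 3 is at most what any honest learner incurs and certifies. The gain over elimination can be exponential.

**Proposition 1.** For all large $T$, there are a context distribution and a class with $K=2$, $|\mathcal F|\le\sqrt T+1$ and margin $\frac14$ such that:

- Algorithm 3 with $\delta=1/T$ has expected regret $O(\log^3T)$ for every $f^\star\in\mathcal F$.
- Any learner that plays only actions optimal under some member of $\mathcal F$ has expected regret $\Omega(\sqrt T)$ for some $f^\star\in\mathcal F$. On this class, AdaCB and RegCB.Elimination are such learners.

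## 5 Conclusion and Discussion

Regression oracles support instance-dependent guarantees with only logarithmic dependence on the number of actions. They also support planned exploration across contexts. We have not optimized constants or the polynomial cost of planning. Our bounds do not subsume the fast rates that Foster et al. (2018, 2020) state in terms of *policy* disagreement coefficients. Three questions remain:

- Can (C) be attained efficiently for non-convex classes with an oracle for $\mathcal F$ alone?
- Is the factor $\log K$ in (B) necessary?
- For which classes can the factor $\beta$ between (C) and Theorem 3 be reduced?

## Appendix A: Proofs

### A.1 Proofs from Section 3.1

We use two tools.

*Gradient descent* (Zinkevich, 2003). Let $\ell_1,\dots,\ell_R$ be convex functions with gradients bounded by $B$ on a closed convex set of diameter at most $d$. Projected gradient descent with step size $d/(B\sqrt R)$ produces points $p^k$ with

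$$\frac1R\sum_k\ell_k(p^k)\le\min_p\frac1R\sum_k\ell_k(p)+\frac{Bd}{\sqrt R},$$

even if $\ell_k$ is chosen after $p^k$.

*Bisection.* Let $\lambda\le2$ and $Q\ge0$ be functions on a set that contains a known point with $\lambda=0$. Suppose we can maximize $\lambda-yQ$ to within $\alpha/2$ for any $y\in[0,2]$. If the point found has $\lambda-yQ\ge y$, its ratio $\lambda/(1+Q)$ is at least $y$. Otherwise every point has ratio at most $y+\alpha/2$. So $O(\log(1/\alpha))$ bisection steps find a point whose ratio is nonnegative and within $\alpha$ of the supremum.

**Proof of Theorem 1.** (a) With all functions evaluated at $(x,a)$, let

$$\lambda^+(f)=\tfrac12\big[(\hat f_m-2)^2-(f-2)^2\big],\qquad\lambda^-(f)=\tfrac12\big[(\hat f_m+1)^2-(f+1)^2\big].$$

Then $\lambda^\pm(f)$ equals $\pm(f-\hat f_m)$ times a factor in $[1,2]$. Hence the larger of the two suprema of $\lambda^\pm/(1+Q_m)$ lies in $[\rho_m,2\rho_m]$. Maximizing $\lambda^\pm-yQ_m$ takes one oracle call. Bisect with $\alpha=1/(2T)$, and let $z$ be the larger ratio found. Then $b_m=2(z+\alpha)$ satisfies (1).

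(b) Fix $p$, $x$ and $a\ne a'$. Put $\lambda(h)=h(x,a)-h(x,a')$ and $Q(h)=n\|h\|^2_{\hat D\times p}$. There are two ways to maximize $\lambda-yQ$ to within $\alpha/2$.

With a difference oracle, subtract $\frac\alpha4(h(x,a)^2+h(x,a')^2)$, which is at most $\alpha/2$. Completing the square gives one weighted least-squares problem.

If $\mathcal F$ is convex, its restriction to the at most $KT$ sampled context-action pairs is a closed convex set $V$. The objective is a concave quadratic on $V\times V$ with polynomially bounded gradient. Projection onto $V$ is an oracle call, so gradient ascent needs $\mathrm{poly}(K,T,1/\alpha)$ calls. Taking $R\ge d^2$ keeps every step of length at most 1, so all targets lie in $[-1,2]$.

Now run gradient descent over policies on the support of $\hat D$, with $\alpha=1/(2\Lambda n)$. At the iterate $p^k$, use bisection to find, for each $x$, a triple $(a,a',h)$ with $h(x,a)\ge h(x,a')$ that attains the supremum in (3) to within $\Lambda\alpha$. Freezing these triples defines a function $\ell_k\le J$ with $\ell_k(p^k)\ge J(p^k)-1/(2n)$. It is convex, because $Q(h)$ is linear in $p$, and its gradient is polynomially bounded.

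After polynomially many steps, the smallest value $\ell_k(p^k)$ is at most $\inf J+1/(2n)$. Return that $p^k$ with $v=\ell_k(p^k)+1/(2n)$. ∎

### A.2 Concentration

**Lemma 1.** Let $(z_i,y_i)_{i\le k}$, with $k\le T$, be an adapted sequence. Suppose $z_i\in\mathcal X\times\mathcal A$ has law $\mu_i$ given the past, and $\xi_i=y_i-f^\star(z_i)$ is centered and 1-sub-Gaussian given the past and $z_i$. Each of the following holds with probability at least $1-\delta/(20T)$.

(a) Let $(\phi_h)_{h\in\mathcal H}$ be a fixed family of functions with values in $[0,2^{13}]$ that is 4-Lipschitz in $h$ in supremum norm. For all $h$, each of $\sum_i\phi_h(z_i)$ and $\sum_i\mathbb E_{\mu_i}\phi_h$ is at most twice the other plus $\beta/8$. The same holds for a single predictable sequence of functions with this range.

(b) The least-squares fit $\hat f$ satisfies $\sum_i(\hat f-f^\star)^2(z_i)\le\beta/8$.

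**Proof.** If $Z\in[0,B]$ has mean $m$, convexity gives $\mathbb Ee^{Z/B}\le e^{2m/B}$ and $\mathbb Ee^{-Z/B}\le e^{-m/(2B)}$. Apply Markov's inequality to the two resulting supermartingales. With probability $1-2e^{-\ell}$, each of $\sum Z_i$ and $\sum m_i$ is at most twice the other plus $2B\ell$. Take a union bound over a $2/T$-cover of $\mathcal H$ of size $N^2$, with $\ell=O(\log(NT/\delta))$. Passing to the cover changes each sum by $O(1)$. This proves (a) for large $c_0$.

For (b), let $h=\hat f-f^\star$. Optimality gives $\sum h(z_i)^2\le2\sum\xi_ih(z_i)$. For fixed $h'$, sub-Gaussianity gives $\sum\xi_ih'(z_i)\le\frac14\sum h'(z_i)^2+2\ell$ with probability $1-e^{-\ell}$. A union bound over the cover of $\mathcal F$ yields

$$\sum_i h(z_i)^2\le\tfrac12\sum_i h(z_i)^2+1+4\ell+2\max_i|\xi_i|.$$

Finally, $\max_i|\xi_i|=O(\sqrt{\log(T/\delta)})$ with the required probability. ∎

We invoke the lemma fewer than $20T$ times, and work on the intersection of the resulting events. We may assume $T\ge\beta$, since otherwise Theorem 2 follows from $\mathrm{Reg}_T\le T$.

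### A.3 Analysis of Algorithm 1

For $t$ in epoch $m$, define

$$\mu_t=\sum_{s<\tau_m}D\times p_s,\qquad\omega_t(x,a)=\sup_{f\in\mathcal F}\frac{|f-f^\star|(x,a)}{1+\|f-f^\star\|_{\mu_t}^2/\beta}.$$

**Lemma 2.** All intervals contain $f^\star(x,a)$, and $W_t\le96\,\omega_t+2/T$. Every $a\in A_t(x)$ has $\Delta(x,a)\le2w_t(x)$. Moreover, $\Delta(x_t,a_t)\le v_t$.

**Proof.** Lemma 1(b) gives $Q_m(f^\star)\le1$, so $|f^\star-\hat f_m|\le2\rho_m\le b_m$. This is the first claim.

Lemma 1(a) with $\phi_h=h^2$ gives, for all $f\in\mathcal F$,

$$\|f-f^\star\|^2_{\mu_t}\le2\sum_{s<\tau_m}(f-f^\star)^2(x_s,a_s)+\beta\le4\beta Q_m(f)+5\beta.$$

Hence $|f-f^\star|\le6\omega_t(1+Q_m(f))$. Applying this to both $f$ and $\hat f_m$ gives $\rho_m\le12\omega_t$. The width bound follows from (1).

Since the intervals are valid, $A_t(x)$ contains every optimal action. Let $a^\star=\pi^\star(x)$. For $a\in A_t(x)$ we have $\mathrm{High}_t(x,a)\ge\mathrm{Low}_t(x,a^\star)$, so

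$$\Delta(x,a)\le\mathrm{High}_t(x,a^\star)-\mathrm{Low}_t(x,a)\le W_t(x,a^\star)+W_t(x,a)\le2w_t(x).$$

If $|A_t(x)|=1$, the action played is optimal. This gives the last claim. ∎

The next lemma is where the factor $K$ is removed. At a fixed context, the set of widest actions can halve only $\log_2K$ times at each width level. An action that stays wide must therefore belong to a set that has often been sampled.

**Lemma 3.** Let $\eta\in[16/T,1]$ and $\Theta=\min\{G\,\theta(2^{-10}\eta),L_{2,0}\}$. For all $t\le T$ and $y\in[\eta/2,1]$,

$$\Pr_{x\sim D}[w_t(x)\ge y]=O\Big(\frac{\Theta\beta}{ty^2}\Big).$$

**Proof.** Write $\theta=\theta(2^{-10}\eta)$ and $z=y/384$. Since $y\ge8/T$, Lemma 2 shows that $W_s>y/2$ implies $\omega_s>z$.

*Step 1: wide actions have little past mass.* Let $s$ be in epoch $m\ge2$, and let $\bar p$ be the average of the policies before $\tau_m$. Suppose $\omega_s(x,a)>z$, with witness $f$. Choose $k\ge0$ with $2^k\le1+\|f-f^\star\|_{\mu_s}^2/\beta<2^{k+1}$. Then

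$$|f-f^\star|(x,a)>2^kz,\qquad\|f-f^\star\|_{\bar p}^2\le\frac{2^{k+1}\beta}{\tau_m-1}.$$

Since $z>2^{-10}\eta$, Definition 1 applies for each $k$. Summing over $k$ gives

$$\mu_s(W_s>y/2)\le\sum_{k\ge0}\frac{\theta\,2^{k+1}\beta}{4^kz^2}=\frac{4\theta\beta}{z^2}.\tag{4}$$

This also holds in epoch 1, where $\mu_s=0$.

*Step 2: counting pairs of rounds.* For $t<2G$ the bound with $G\theta$ is trivial, so let $t\ge2G$. Fix $x$ with $w_t(x)\ge y$. The intervals are nested, so $A_s(x)$, $W_s(x,\cdot)$ and $w_s(x)$ are nonincreasing in $s$. In particular, $w_s(x)\ge y$ for all $s\le t$.

Label each round $s\le t$ by $(j_s(x),\lfloor\log_2|B_s(x)|\rfloor)$. There are at most $G$ labels. By Cauchy–Schwarz, at least $t^2/(2G)-t/2\ge t^2/(4G)$ pairs $s<s'$ share a label. Each round has at most $t/(8G)$ predecessors in its own epoch. So at least $t^2/(8G)$ of these pairs lie in different epochs.

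For such a pair, $B_{s'}(x)\subseteq B_s(x)$ and $|B_{s'}(x)|\ge|B_s(x)|/2$. Thus $p_s(B_{s'}(x)|x)\ge1/4$. Every $a\in B_{s'}(x)$ has $W_{s'}(x,a)>y/2$. Sum over the pairs, integrate over $x$, and use (4):

$$\frac{t^2}{32G}\Pr[w_t(x)\ge y]\le\sum_{s'\le t}\mu_{s'}(W_{s'}>y/2)\le\frac{4t\theta\beta}{z^2}.$$

This is the bound with $G\theta$.

*Step 3: the moment coefficient.* The case $t=1$ is trivial. For $t\ge2$ in epoch $m$ we have $\tau_m-1\ge t/4$. Each optimal action has probability at least $1/(2K)$ in every round. By Definition 2,

$$\|f-f^\star\|^2_{\mu_t}\ge\frac{t\,\|f-f^\star\|_\infty^2}{8L_{2,0}}.$$

Using $r/(1+cr^2)\le1/(2\sqrt c)$, we get $\omega_t\le\sqrt{2L_{2,0}\beta/t}$. Therefore $\Pr[w_t(x)\ge y]=0$ unless $2L_{2,0}\beta/(tz^2)\ge1$. This is the bound with $L_{2,0}$. ∎

**Lemma 4.** The total charge of Algorithm 1 over $T$ rounds is bounded by the right side of (B).

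**Proof.** For $\eta<16/T$ this follows from $v_t\le2$, so let $\eta\ge16/T$. If $|A_t(x)|>1$, then $\mathrm{gap}(x)\le2w_t(x)$ by Lemma 2. Hence

$$v_t\le\eta\,\mathbf 1\{\mathrm{gap}(x_t)<\eta\}+2w_t(x_t)\,\mathbf 1\{w_t(x_t)\ge\eta/2\}.$$

By Lemma 3, the conditional mean of the second term is

$$\eta\Pr[w_t\ge\eta/2]+2\int_{\eta/2}^1\Pr[w_t\ge y]\,dy=O\Big(\frac{\Theta\beta}{t\eta}\Big).$$

Sum over $t$ and apply Lemma 1(a) to the charges. ∎

### A.4 Analysis of Algorithm 2

**Lemma 5.** Both candidates $(p,v)$ of $\mathrm{Plan}(\hat D,g,n)$ satisfy

$$\mathbb E_{x\sim\hat D}\big[\Delta_g(x,p)+\Psi_g(\Lambda h/2;x)\big]\le v$$

for every $h\in\mathcal H$ with $n\|h\|^2_{\hat D\times p}\le1$.

**Proof.** For the second candidate, this follows from (2) and $J(p)\le v$.

For the first, the left side is always at most $1+\Lambda$. Also $\Delta_g(x,p)\le K/\kappa$. With $u=\Lambda h/2$, the AM–GM inequality gives

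$$|u(x,a)|\le\frac1{\kappa p(a|x)}+\frac\kappa4p(a|x)u(x,a)^2\le\frac K\kappa+\Delta_g(x,a)+\frac\kappa4p(a|x)u(x,a)^2.$$

Thus $\Psi_g(u;x)\le2K/\kappa+\frac\kappa4\sum_ap(a|x)u(x,a)^2$. The left side is therefore at most $3K/\kappa+\kappa\Lambda^2/(16n)=\Lambda\sqrt{K/n}$. ∎

**Lemma 6.** Let $g\in\mathcal F$ and $e(x)=\Psi(2(g-f^\star);x)$. At every context,

$$\Delta\le2\Delta_g+e,\qquad\Delta_g\le2\Delta+e,$$

and for every $u$,

$$\Psi_g(u)\le\tfrac12\Psi(2u)+e,\qquad\Psi(u)\le\tfrac12\Psi_g(2u)+e.$$

**Proof.** Suppress $x$ and put $h=g-f^\star$. By the definition of $e$,

$$h(a)-h(a')\le\tfrac12\big(e+\Delta(a)+\Delta(a')\big).$$

Let $a^\star$ maximize $f^\star$ and let $\hat a$ maximize $g$. Then

$$\Delta_g(a)\ge\Delta(a)-\big(h(a)-h(a^\star)\big)\ge\tfrac12\Delta(a)-\tfrac12e,$$

$$\Delta_g(a)=\Delta(a)-\Delta(\hat a)+h(\hat a)-h(a)\le\tfrac32\Delta(a)+\tfrac12e.$$

These give the first two inequalities. Substituting them into the definitions of $\Psi_g$ and $\Psi$ gives the other two. ∎

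Write $n_m=2^m$, $e_m(x)=\Psi(2(g_m-f^\star);x)$ and $\varepsilon_m=\mathbb E_De_m$. In this subsection, $\mu_t=\hat D_t\times p_t$, and $\hat{\mathbb E}_t$ denotes expectation under $\hat D_t$.

Let $n_m'=n_m/(4\Lambda^2)$. Fix a policy $q_m$, independent of the data, that attains the infimum defining $\mathsf c(n_m')$ to within $1/n_m$. Let $Z_m(x)$ be the corresponding integrand. Then $0\le Z_m\le1+8\Lambda$ and

$$\mathbb E_DZ_m\le\frac{4\Lambda^2\mathsf c(n_m')+1}{n_m}.\tag{5}$$

**Lemma 7.** The following hold for each epoch $m\ge1$ and each round $t$ in it.

(i) Let $\phi$ be $Z_m$, or $\Psi(2h;\cdot)$, or $\sum_aq_m(a|\cdot)h(\cdot,a)^2$, for any $h\in\mathcal H$. Each of $\hat{\mathbb E}_t\phi$ and $\mathbb E_D\phi$ is at most twice the other plus $1/n_m$.

(ii) Summing over the rounds $s\le t$ of epoch $m$, we have $\sum_s\Delta(x_s,a_s)\le2\sum_s\mathbb E_{\mu_s}\Delta+\beta$.

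(iii) If the epoch is completed, then summing over its rounds, $\sum_s\|g_{m+2}-f^\star\|^2_{\mu_s}\le\beta/2$.

**Proof.** The distribution $\hat D_t$ is formed from at least $n_m\beta/2$ independent contexts, so (i) follows from Lemma 1(a).

For the other claims, condition on the history before epoch $m-1$. This fixes $g_m$ and leaves the contexts of epochs $m-1$ and $m$ i.i.d. Fix $t$. For $s\le t$ in epoch $m$, let

$$\mathcal G_s=\sigma\big(\hat D_s,\ (x_i,a_i,r_i(a_i))_{s<i\le t}\big).$$

These $\sigma$-fields increase as $s$ decreases, because $\hat D_{s-1}$ and $x_s$ determine $\hat D_s$.

The rounds after $s$ are functions of $\hat D_s$ and fresh randomness. Given $\hat D_s$, they are therefore independent of round $s$. By exchangeability, $x_s$ has conditional law $\hat D_s$, and $p_s$ is a function of $\hat D_s$. So given $\mathcal G_s$, the pair $(x_s,a_s)$ has law $\mu_s$. Given also this pair, the reward has its usual law.

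Lemma 1 thus applies to the rounds in reverse order. Part (a) gives (ii). Parts (a) and (b) together bound the sum in (iii) by $3\beta/8$. ∎

**Lemma 8.** Let $M=\log_2(4T/\beta)$, which bounds the number of epochs. Let $V(k)$ be the total charge of Algorithm 2 after $k$ rounds. For every $k\le T$,

$$\mathrm{Reg}_k\le5V(k)+O(\beta M).$$

Moreover, $V(T)=O(\sqrt{KT\beta})$. If Plan uses its second candidate, then also $V(T)=O((1+\mathsf C_{T/\beta})\beta M)$.

**Proof.** Let $V_m$ be the total charge in epoch $m$, and let $\mathcal E_m=T_m\varepsilon_m$.

*Step 1: charges control later errors.* Consider a completed epoch $m\ge1$, and put $h=g_{m+2}-f^\star$. By Lemma 7(iii), at least half of its rounds satisfy $n_m\|h\|_{\mu_t}^2\le1$. One of these rounds has $v_t\le2V_m/T_m$. By (2) and Lemma 6,

$$e_{m+2}=\Psi(2h)\le\frac8\Lambda\Psi(\Lambda h/4)\le\frac1{64}\Big(\frac12\Psi_{g_m}(\Lambda h/2)+e_m\Big).$$

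Average under $\hat D_t$, then apply Lemma 5 and Lemma 7(i):

$$\varepsilon_{m+2}\le2\hat{\mathbb E}_te_{m+2}+\frac1{n_m}\le\frac1{32}\Big(\frac{V_m}{T_m}+2\varepsilon_m\Big)+\frac2{n_m}.$$

Multiplying by $T_{m+2}=4T_m$ gives

$$\mathcal E_{m+2}\le V_m/8+\mathcal E_m/4+8\beta.$$

Since $e_m\le4$, we have $\mathcal E_1+\mathcal E_2\le24\beta$. Sum over the epochs $m\ge1$ begun by round $k$ and rearrange:

$$\sum_m\mathcal E_m\le V(k)/6+O(\beta M).\tag{6}$$

*Step 2: charges control regret.* Lemma 6, Lemma 5 with $h=0$, and Lemma 7(i) give

$$\mathbb E_{\mu_t}\Delta\le2v_t+2\varepsilon_m+1/n_m.$$

Epoch 0 contributes at most $\beta$ to the regret. By Lemma 7(ii) and (6),

$$\mathrm{Reg}_k\le4V(k)+4\sum_m\mathcal E_m+O(\beta M)\le5V(k)+O(\beta M).$$

*Step 3: the charges are small.* The first candidate ensures $V_m\le\Lambda\sqrt{K\beta T_m}$. These terms sum to $O(\sqrt{KT\beta})$.

For the second candidate, we evaluate $J$ at $q=q_m$, writing $n=n_m$. By Lemma 7(i),

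$$1+n\|h\|_q^2\le2\big(1+n\|h\|^2_{\hat D_t\times q}\big)\qquad\text{for all }h\in\mathcal H.$$

The function $u=4\Lambda h/(1+n\|h\|_q^2)$ belongs to $\mathcal U$ and satisfies $\|u\|_q^2\le4\Lambda^2/n=1/n_m'$. By (2) and Lemma 6,

$$\Psi_{g_m}\Big(\frac{\Lambda h}{1+n\|h\|^2_{\hat D_t\times q}}\Big)\le\Psi_{g_m}(u/2)\le\tfrac12\Psi(u)+e_m.$$

Together with $\Delta_{g_m}\le2\Delta+e_m$, this gives $J(q)\le2\hat{\mathbb E}_tZ_m+2\hat{\mathbb E}_te_m$. By Lemma 7(i) and (5),

$$v_t\le J(q)+\frac1n\le\frac{16\Lambda^2\mathsf c(n_m')+9}{n}+4\varepsilon_m.$$

Sum over rounds and use (6):

$$V(T)\le16\Lambda^2\beta\sum_m\mathsf c(n_m')+\tfrac23V(T)+O(\beta M).$$

Every epoch that begins has $T_m\le2T$, so $n_m'\le T/\beta$. For $n_m'<4$ we have $\mathsf c(n_m')=O(1)$. Rearranging completes the proof. ∎

### A.5 Proof of Theorem 2

Rounds are assigned before their contexts are seen. We may therefore generate the process by giving each copy its own i.i.d. stream of length $T$, of which it uses a prefix. Let $\bar V_1$ and $\bar V_2$ be the total charges on the full streams.

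Every charge lies in $[0,1+\Lambda]$, and the copy with the smaller total is always selected. So the two running totals never differ by more than $1+\Lambda$, and each is at most $\min\{\bar V_1,\bar V_2\}+1+\Lambda$. Lemmas 2 and 8 hold for every prefix, and give

$$\mathrm{Reg}_T\le6\min\{\bar V_1,\bar V_2\}+O(\beta M).$$

Finally, $\beta M=O(\min\{\sqrt{T\beta},\beta\log T\})$. Lemma 4 now gives (B), and Lemma 8 gives (A) and (C). ∎

### A.6 Proofs from Section 4.2

**Proof of Corollary 2.** In Definition 3, take $p=(1-\lambda)\pi^\star+\lambda q$ with $\lambda\in(0,1]$. Any $u\in\mathcal U$ with $\|u\|_p^2\le1/n$ has $\|u\|_\infty\le w:=\sqrt{L(q)/(\lambda n)}$. Distinct actions satisfy $\Delta(x,a)+\Delta(x,a')\ge\mathrm{gap}(x)$, so $\Psi(u;x)\le2w\mathbf 1\{\mathrm{gap}(x)<2w\}$. Therefore

$$\mathsf c(n)\le n\lambda R(q)+2nwP_{2w}.$$

For (a), take $q=\pi^\star$ and $\lambda=1$. This gives $\mathsf c(n)\le4L(\pi^\star)^{(1+\alpha)/2}n^{(1-\alpha)/2}$.

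For (b), take $\lambda=\min\{1,4L(q)/(\gamma^2n)\}$. The first term is at most $4L(q)R(q)/\gamma^2$. If $\lambda<1$, then $2w=\gamma$ and the second term vanishes. If $\lambda=1$, it is at most $2\sqrt{nL(q)}\le4L(q)/\gamma$.

Both claims now follow from (C) and $L(q)\ge1$, together with $\mathrm{Reg}_T\le T$ when $T<\beta$. ∎

### A.7 Proofs from Section 4.3

**Proof of Theorem 3.** Expanding the definitions gives, for every policy $p$,

$$\Delta_{f^\star+u}(x,p)+\Delta_{f^\star-u}(x,p)=\Psi(u;x)+2\Delta(x,p)\ge\Psi(u;x).\tag{7}$$

For $k\le T$, let $\bar p=\frac1k\sum_{t\le k}\mathbb E_{f^\star}p_t$. By the chain rule, the KL divergence from the law of the first $k$ rounds under $f^\star$ to their law under $f^\star\pm u$ is $k\|u\|_{\bar p}^2/2$. If this is at most $1/8$, Pinsker's inequality bounds the total variation distance by $1/4$.

(a) Fix $n\in[4,T]$ and let $k=\lfloor n/4\rfloor\ge n/8$. Fix $t\le k$, a context $x$, and $u\in\mathcal U$ with $\|u\|_{\bar p}^2\le1/n$. By honesty and the total variation bound, each of the two events $\Delta_{f^\star\pm u}(x,p_t)\le\Gamma_t(x)$ has probability at least $5/8$ under $f^\star$. Both occur with probability at least $1/4$.

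By (7), $\mathbb E_{f^\star}\Gamma_t(x)\ge\Psi(u;x)/8$. Take the supremum over $u$, integrate over $x$, and sum over $t\le k$:

$$\mathbb E_{f^\star}\Big[\mathrm{Reg}_T+\sum_t\Gamma_t(x_t)\Big]\ge k\,\mathbb E_D\Big[\Delta(x,\bar p)+\frac18\sup_u\Psi(u;x)\Big]\ge\frac{\mathsf c(n)}{64}.$$

(b) Take $k=T$ and $u\in\mathcal U$ with $\|u\|_{\bar p}^2\le1/(16T)$. The laws under $f^\star+2u$ and $f^\star-2u$ are each within total variation $1/4$ of the law under $f^\star$. Their common part therefore has mass at least $1/2$. Integrating (7) against this common part shows that the two expected regrets sum to at least $\frac T2\mathbb E_D\Psi(2u;x)$.

Suppose $\Psi(u;x)>0$ at some context in the support. Then some $a\ne a'$ satisfy

$$u(x,a)-u(x,a')>\Delta(x,a)+\Delta(x,a')\ge\gamma,$$

so $\Psi(2u;x)\ge\gamma$. The two regrets would sum to at least $\nu\gamma T/2$, contrary to the hypothesis. Thus the supremum in Definition 3 vanishes at $p=\bar p$ and $n=16T$. It follows that $\mathsf c(16T)\le16\,\mathbb E_{f^\star}\mathrm{Reg}_T$. ∎

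**Proof of Proposition 1.** We add informative actions to a variant of the instance in Proposition 1 of Foster et al. (2018). Let $S=\lfloor\sqrt T\rfloor$ and $\ell=\lceil\log_2(S+1)\rceil$. There are contexts $1,\dots,S$ of mass $1/(2S)$ each, and contexts $z_1,\dots,z_\ell$ of mass $1/(2\ell)$ each. Rewards are noiseless. For $i=0,\dots,S$, define

$$f_i(\cdot,1)=\tfrac12,\qquad f_i(j,2)=\tfrac14+\tfrac12\mathbf 1\{j=i\},\qquad f_i(z_k,2)=\tfrac14\,\mathrm{bit}_k(i),$$

where $\mathrm{bit}_k(i)$ is the $k$th binary digit of $i$. Every $f_i$ has margin $\frac14$.

Let $q$ always play action 2. Distinct indices differ in some digit, so every nonzero $h\in\mathcal H$ has $\|h\|_q^2\ge1/(32\ell)$ and $\|h\|_\infty^2\le1/4$. Hence $L(q)\le8\ell$, and Corollary 2(b) gives the first claim.

A learner as in the second claim never plays action 2 at any $z_k$. AdaCB and RegCB.Elimination both exclude this action, since every predictor rates it at most $\frac14$ and rates action 1 at $\frac12$. For such a learner, the runs under $f_0$ and $f_i$ coincide until it plays action 2 at context $i$. Let $E_i$ be the event that it never does so. This event has the same probability under both functions.

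If $\Pr[E_i]\le1/2$ for all $i\ge1$, the expected regret under $f_0$ is at least $S/8$. Otherwise, fix $i$ with $\Pr[E_i]>1/2$. For large $T$, context $i$ appears at least $T/(4S)$ times with probability at least $3/4$. With probability at least $1/4$, this happens together with $E_i$. The expected regret under $f_i$ is then at least $T/(64S)$. Both bounds are $\Omega(\sqrt T)$. ∎
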